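# Metric Elicitation by Comparing a Classifier with Its Complement

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a linear performance metric be learned from a user who may misjudge close comparisons? The main result of Hiranandani's thesis on metric elicitation gives error $O(\epsilon+\sqrt{\epsilon_\Omega})$ after $O(\log(1/\epsilon))$ queries, where $\epsilon_\Omega$ is the noise level. Its proof passes through the strict convexity of the set of confusion matrices, a description of its boundary, and a unimodal search along that boundary. We prove the same bound, with its explicit constants and under its hypotheses, from one identity and one elementary integral. The simplification comes from changing the query: each round compares a single threshold classifier with its complement. Some change is necessary, because we show that the original search can violate the stated bound. The same bisection argument gives the multiclass bound of the thesis in a few lines.

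## 1 Introduction

*Which two classifiers should a user be shown in order to reveal how she weighs her errors?* In Metric Elicitation (ME) [1, 2], an oracle holds an unknown performance metric and answers pairwise comparisons between classifiers. The basic guarantee of the framework is that a linear metric for binary classification can be recovered from logarithmically many comparisons, even if close comparisons are answered adversarially. This is Theorem 3.2 of the thesis [1], where it is called the main result, and Theorem 2 of [2].

The argument in [1] locates the oracle's favorite classifier and reads the metric off the supporting line at that point. It characterizes the boundary of the set of confusion matrices (Lemmas A.1–A.2), identifies the Bayes classifiers (Proposition 3.1), and proves strict convexity (Proposition 3.2). It then deduces unimodality along the boundary (Lemma 3.1), analyzes a search with four queries per round (Theorem 3.1), and adds a growth estimate near the optimum.

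We test candidate metrics directly. For each candidate we show the oracle two classifiers that the candidate rates equally. The answer tells us on which side of the candidate the true metric lies.

**Example:** Suppose we guess that a physician regards one missed tumor as exactly as bad as nine false alarms. We show her two diagnostic rules that tie at this exchange rate. If she picks the rule that misses fewer tumors, her rate is above nine.

Such indifference queries are classical (Section 7). What is needed here is a tied pair that is feasible and that the true metric separates by at least the noise level. A threshold classifier and its complement have both properties. This paper makes the following contributions.

- We prove the guarantee of [1, Theorem 3.2] for a bisection with one such query per round (Theorem 1). The proof uses no convexity, no Bayes optimality, no unimodality and no outside result.
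- We show that the guarantee fails for the four-query search of [1], so that either the search or the hypotheses must change (Proposition 2).
- We obtain the multiclass bound of [1, Theorem 4.2] from the same bisection (Theorem 2).

Proofs are collected in Appendix A. The entire proof of Theorem 1 is Appendix A.1.

## 2 Background

Let $(X,Y)$ be a random example with $Y\in\{0,1\}$, and write $Z=\mathbb P(Y=1\mid X)$. A classifier is a function $h$ of $X$ with values in $[0,1]$, and its *complement* is $1-h$. Its confusion matrix is determined by
$$TP(h)=\mathbb E[hZ],\qquad TN(h)=\mathbb E[(1-h)(1-Z)].$$
As in [1, Theorem 3.2], these population quantities are available to the learner.

### 2.1 Performance Metrics

The oracle holds a linear performance metric (LPM)
$$\phi(h)=m_{11}\,TP(h)+m_{00}\,TN(h),$$
where $\mathbf m^*=(m_{11},m_{00})$ is an unknown unit vector. Following [1], we take its entries to be nonnegative and treat decreasing metrics separately (Appendix B). Put $s=m_{11}+m_{00}\in[1,\sqrt2]$ and $\bar\delta=m_{00}/s\in[0,1]$. Expanding the definitions gives
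$$\phi(h)-\phi(h')=s\,\mathbb E\big[(h-h')(Z-\bar\delta)\big].\tag{1}$$
So $\bar\delta$ is the usual cost-sensitive decision threshold [4]. It determines the metric, since $\mathbf m^*=\mathbf m(\bar\delta)$ for
$$\mathbf m(t)=\frac{(1-t,\;t)}{\sqrt{(1-t)^2+t^2}}.$$

### 2.2 Problem Setup

**Definition 1** (Oracle Query with Feedback Noise $\epsilon_\Omega\ge0$). A query is a pair of classifiers $h,h'$. If $|\phi(h)-\phi(h')|\ge\epsilon_\Omega$, the oracle reports correctly whether $\phi(h)>\phi(h')$. Otherwise its answer is arbitrary.

The task is to approximate $\mathbf m^*$ with few queries.

## 3 Confusion Matrices of Complementary Classifiers

**Assumption 1.** $\mathbb P(Z=t)=0$ for every $t$.

This is part of the standing Assumption 3.1 of [1]. We do not need the other part, that $Z$ has full support.

For $u\in[0,1]$, let $h_u=\mathbf 1[Z\ge u]$ and
$$L_u(x)=\mathbb E\big[(2h_u-1)(Z-x)\big].$$
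By (1), applied to the candidate metric $\mathbf m(t)$, the equation $L_u(t)=0$ says that this candidate rates $h_u$ and $1-h_u$ equally.

**Proposition 1** (Tied Pairs). *Under Assumption 1, for each $t\in[0,1]$ there is a $u\in[0,1]$ with $L_u(t)=0$. Every such $u$ satisfies $u\neq t$, $\mathbb E|Z-u|>0$, and*
$$\phi(h_u)-\phi(1-h_u)=s\,\mathbb E|Z-u|\cdot\frac{\bar\delta-t}{u-t}.\tag{2}$$

Thus $h_u$ beats its complement exactly when $\bar\delta$ and $u$ lie on the same side of $t$. For intuition, the two confusion matrices are the ends of a chord through the center of the feasible set, along a level line of the candidate metric.

## 4 Metric Elicitation

> **Algorithm 1: LPM Elicitation**
>
> 1. **Input:** tolerance $\epsilon>0$ and the oracle. Set $I=[0,1]$.
> 2. **While** $I$ is longer than $\epsilon$:
>    - Let $t$ be the midpoint of $I$, and choose $u$ with $L_u(t)=0$.
>    - Ask whether $h_u$ is preferred to $1-h_u$.
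>    - If so, keep the closed half of $I$ on the same side of $t$ as $u$. If not, keep the other closed half.
> 3. **Output:** $\hat{\mathbf m}=\mathbf m(\hat\delta)$, where $\hat\delta$ is the midpoint of $I$.

Finding $u$ is a one-dimensional computation with confusion matrices and costs no queries. The algorithm needs neither $\epsilon_\Omega$ nor the constants $k_0,k_1$ below.

## 5 Guarantees

We use the margin condition of [1, Assumption 3.4] unchanged. It constrains $Z$ only in a small window around $\bar\delta$.

**Assumption 2.** There are $k_1\ge k_0>0$ such that, for all $0<x\le\frac{2}{k_0}\sqrt{k_1\epsilon_\Omega}$, both $\mathbb P(\bar\delta-x\le Z\le\bar\delta)$ and $\mathbb P(\bar\delta\le Z\le\bar\delta+x)$ lie in $[k_0x,\,k_1x]$.

This local condition makes the answer reliable at every candidate outside the window, however distant.

**Lemma 1** (Reliable Answers). *Let $\nu=\sqrt{2k_1\epsilon_\Omega}/k_0$. Under Assumptions 1 and 2, if $L_u(t)=0$ and $|\bar\delta-t|>\nu$, then $|\phi(h_u)-\phi(1-h_u)|\ge\epsilon_\Omega$.*

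**Theorem 1.** *Under Assumptions 1 and 2, for every $\epsilon>0$, Algorithm 1 asks $\max\{0,\lceil\log_2(1/\epsilon)\rceil\}$ queries and returns $\hat{\mathbf m}$ with*
$$\|\mathbf m^*-\hat{\mathbf m}\|_\infty\le\|\mathbf m^*-\hat{\mathbf m}\|_2\le\epsilon+\frac{2}{k_0}\sqrt{2k_1\epsilon_\Omega}.$$

The bound stated in [1, Theorem 3.2] is
$$\|\mathbf m^*-\hat{\mathbf m}\|_\infty\le\sqrt2\,\epsilon+\frac{2}{k_0}\sqrt{2k_1\epsilon_\Omega},\tag{3}$$
for a search that asks $4\lceil\log_2(\pi/(2\epsilon))\rceil$ queries. Theorem 1 gives (3) with at most a quarter as many.

### 5.1 The Four-Query Search

Algorithm 3.1 of [1] maintains an interval of angles, initially $[0,\pi/2]$. Each round places five equally spaced angles $\theta_0<\dots<\theta_4$ across the interval, and associates with $\theta_j$ the classifier with threshold $\sin\theta_j/(\sin\theta_j+\cos\theta_j)$. The four neighboring pairs are compared.

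If the reported preferences rise up to $\theta_j$ and then fall, the search keeps $[\theta_{j-1},\theta_{j+1}]$, or the half containing $\theta_j$ when $j\in\{0,4\}$. A default rule selects a half for other answer patterns. Once the length is at most $\epsilon$, the output is $(\cos\hat\theta,\sin\hat\theta)$ for an angle $\hat\theta$ in the final interval.

**Proposition 2.** *Consider the four-query search.*

*(a) For every $0<\epsilon_\Omega\le10^{-4}$ there is an instance satisfying Assumptions 3.1 and 3.4 of [1], with $k_0=1$ and $k_1=2$, on which one permitted wrong answer forces $\|\mathbf m^*-\hat{\mathbf m}\|_\infty>0.14$. This contradicts (3) for all $\epsilon\le0.01$.*

*(b) If $Z$ has a density that is at least $k_0$ on all of $[0,1]$, then $\|\mathbf m^*-\hat{\mathbf m}\|_2\le\max\{\epsilon,\;8\sqrt{2\epsilon_\Omega/k_0}\}$.*

The growth estimate in [1] separates a poor threshold from the optimal one. The search, however, compares a threshold with its neighbor, and two poor neighbors can be nearly tied. Part (b) keeps the original search at the price of a global hypothesis and a different constant. Theorem 1 keeps the original hypotheses and bound, and changes the query.

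## 6 Extension to Multiclass Classification

With $k$ classes, a classifier is summarized by the vector $\mathbf c\in\mathbb R^q$ of its $q=k^2-k$ off-diagonal confusions. In the setting of [1, Chapter 4] and [3], the metric is $\phi(\mathbf c)=\langle\mathbf a^*,\mathbf c\rangle$ for a unit vector $\mathbf a^*\le0$. Every point of a known Euclidean ball with center $\mathbf o$ and radius $\lambda$ is feasible.

**Theorem 2.** *For $0<\epsilon\le1$, using $q\lceil\log_2(\sqrt q/\epsilon)\rceil$ queries from this ball, one can find a unit vector $\hat{\mathbf a}$ with*
$$\|\mathbf a^*-\hat{\mathbf a}\|_2\le\sqrt q\,\epsilon+\min\{2,\;q\epsilon_\Omega/\lambda\}\le\sqrt q\,\Big(\epsilon+\sqrt{2\epsilon_\Omega/\lambda}\Big).$$

This is the error $O(\sqrt q(\epsilon+\sqrt{\epsilon_\Omega/\lambda}))$ of [1, Theorem 4.2], which is derived there for a coordinate search from a convergence theorem in derivative-free optimization. That bound is trivial for $\epsilon>1/\sqrt q$. In the remaining range our count is $O(q\log(1/\epsilon))$, with one logarithmic factor fewer than in [1]. Our procedure consists of $q$ independent bisections, and we make no claim about the coordinate search itself.

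## 7 Related Work

The model and the target bounds are due to Hiranandani, Boodaghians, Mehta and Koyejo [1, 2, 3]. Two of our ingredients have counterparts there. That complementation reflects a confusion matrix through the center of the feasible set is [1, Lemma A.1]. The integral in our Lemma 1 sharpens, by a factor of two, the growth estimate in the proof of [1, Theorem 3.2]. Robertson, Zhang and Koyejo [9] later applied probabilistic bisection to ME with randomly erring experts.

Locating a trade-off through indifference is standard in decision analysis [5]. Ge, Juba and Vorobeychik [6] learn a linear utility by one binary search per coordinate. Tao et al. [7] estimate gradient directions by bisecting on ratios, with a sum of signed basis vectors as the reference direction. Theorem 2 is a variant of these arguments. The closest work to Algorithm 1 is that of Lopes de Souza, Destercke and Imoussaten [8], who elicit a utility parameter for set-valued classifiers by presenting two classifiers that tie at the midpoint of the current interval. Zilberstein et al. [10] allow errors on close comparisons, but their queries need not be feasible outcomes.

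Running such a bisection inside a disc of feasible confusion matrices does not yield Theorem 1. It gives a noise term of order $\epsilon_\Omega/\lambda$, and Assumption 2 allows the radius $\lambda$ to be of order $\epsilon_\Omega$. For instance, take $Z$ uniform on $[\bar\delta-8\epsilon_\Omega,\bar\delta+8\epsilon_\Omega]$ and $k_0=k_1=1/(16\epsilon_\Omega)$. The feasible set then has width $4s\epsilon_\Omega$ in the direction $\mathbf m^*$, while Theorem 1 gives error $\epsilon+O(\epsilon_\Omega)$. To our knowledge, the new elements here are the complementary pair, its analysis through (2), and the counterexample.

## 8 Concluding Remarks

A linear metric can be elicited without searching for its maximizer. With complementary classifiers, the quantity that the oracle evaluates has the closed form (2), and robustness to noise reduces to a lower bound on $\mathbb E|Z-u|$. The method relies on linearity, so it does not replace the quasiconcave maximization that [1] uses for linear-fractional metrics. The classifiers it displays are also at chance level under the candidate metric. This is immaterial under Definition 1, but may matter to human users.

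## Appendix A: Proofs

### A.1 Proof of the Main Theorem

**Proof of Proposition 1.** Since $Z$ has no atoms, $u\mapsto L_u(t)$ is continuous and $L_0(t)=\mathbb E[Z-t]=-L_1(t)$. So it has a zero $u\in[0,1]$.

The function $x\mapsto L_u(x)$ is affine. It vanishes at $t$, and at $u$ it equals $\mathbb E|Z-u|>0$. Hence $u\ne t$ and
$$L_u(\bar\delta)=\mathbb E|Z-u|\cdot\frac{\bar\delta-t}{u-t}.$$
By (1), $\phi(h_u)-\phi(1-h_u)=sL_u(\bar\delta)$. ∎

**Proof of Lemma 1.** We may assume $\epsilon_\Omega>0$. Let $A$ be the event $\{\bar\delta-\nu\le Z\le\bar\delta\}$ if $u\ge\bar\delta$, and the event $\{\bar\delta\le Z\le\bar\delta+\nu\}$ otherwise. On $A$, the point $\bar\delta$ lies between $Z$ and $u$, so $|Z-u|=|Z-\bar\delta|+|\bar\delta-u|$.

Assumption 2 gives $\mathbb P(A)\ge k_0\nu$, and $\mathbb P(A,\,|Z-\bar\delta|>x)\ge k_0\nu-k_1x$ for $0<x\le\nu$. Integrating this tail bound up to $k_0\nu/k_1\le\nu$,
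$$\mathbb E\big[|Z-\bar\delta|\,\mathbf 1_A\big]\ge\int_0^{k_0\nu/k_1}(k_0\nu-k_1x)\,dx=\frac{k_0^2\nu^2}{2k_1}=\epsilon_\Omega.$$
Therefore
$$\mathbb E|Z-u|\ge\epsilon_\Omega+k_0\nu\,|\bar\delta-u|.\tag{4}$$
Multiply by $|\bar\delta-t|>\nu$ and use $k_0\nu^2=2k_1\epsilon_\Omega/k_0\ge\epsilon_\Omega$:
$$\mathbb E|Z-u|\cdot|\bar\delta-t|\ge\epsilon_\Omega\big(|\bar\delta-t|+|\bar\delta-u|\big)\ge\epsilon_\Omega\,|u-t|.$$
The lemma follows from (2) and $s\ge1$. ∎

**Proof of Theorem 1.** Write $I=[t_a,t_b]$. We claim that $t_a-\nu\le\bar\delta\le t_b+\nu$ throughout. This holds initially, and each round moves one endpoint to $t$. If $|\bar\delta-t|\le\nu$, either move preserves the claim. Otherwise the oracle is correct by Lemma 1, and by (2) the algorithm keeps the half on the side of $\bar\delta$, which also preserves it. At termination, therefore,
$$|\hat\delta-\bar\delta|\le\epsilon/2+\nu.\tag{5}$$
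The polar angle of the unit vector $\mathbf m(t)$ has derivative $1/(t^2+(1-t)^2)\le2$. Hence $\|\hat{\mathbf m}-\mathbf m^*\|_2\le\epsilon+2\nu$, which is the stated bound. Each query halves $I$, which gives the count. ∎

### A.2 Proof of Proposition 2

*(a)* Write $\gamma=\epsilon_\Omega$. Let $Z$ have density $\gamma$ on $(\frac14,\frac34)$ and $2-\gamma$ on the rest of $[0,1]$. Take $X=Z$ and $\mathbb P(Y=1\mid X)=X$. Let $\mathbf m^*=(4,1)/\sqrt{17}$, so that $\bar\delta=\frac15$. The density is positive, as Assumption 3.1 of [1] requires. Assumption 2 holds with $k_0=1$ and $k_1=2$, because $2\sqrt{2\gamma}<\frac1{20}$.

The first round uses the thresholds $0,\ 1-\frac1{\sqrt2},\ \frac12,\ \frac1{\sqrt2},\ 1$. Let $\phi_0,\dots,\phi_4$ be the corresponding values of the metric. By (1):

- $\phi_0<\phi_1$, because $(\phi_0-\phi_1)/s\le(2-\gamma)(\frac1{32}-\frac1{20})+\frac\gamma2<0$.
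- $|\phi_1-\phi_2|\le\sqrt2\,\gamma/2<\epsilon_\Omega$, because both thresholds lie in $(\frac14,\frac34)$.
- $\phi_2>\phi_3>\phi_4$, because these thresholds exceed $\bar\delta$.

The oracle may therefore report $\phi_0<\phi_1<\phi_2>\phi_3>\phi_4$. The search keeps $[\pi/8,3\pi/8]$, so its output satisfies
$$\hat m_{00}-m_{00}\ge\sin(\pi/8)-1/\sqrt{17}>0.14.$$
For $\epsilon\le0.01$, the right side of (3) is $\sqrt2\,\epsilon+4\sqrt\gamma<0.06$.

*(b)* Suppose that the grid spacing is $w\ge\sqrt{8\epsilon_\Omega/k_0}$ and that the true angle lies in the cell $[\theta_j,\theta_{j+1}]$. The angle is a $2$-Lipschitz function of the threshold. So every other cell corresponds to an interval of thresholds of length at least $w/2$, lying on one side of $\bar\delta$. By (1), the metric changes across such a cell by at least $k_0(w/2)^2/2\ge\epsilon_\Omega$.

Those three comparisons are thus answered correctly, and the reported preferences have a single peak, at $\theta_j$ or $\theta_{j+1}$. In both cases the search retains $[\theta_j,\theta_{j+1}]$. The true angle therefore stays in the interval until its length is at most $\epsilon$ or less than $4\sqrt{8\epsilon_\Omega/k_0}$. The output angle lies in that interval too. ∎

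### A.3 Proof of Theorem 2

Let $S=\|\mathbf a^*\|_1\le\sqrt q$ and $\mathbf r=-\mathbf a^*/S\in[0,1]^q$. For a coordinate $i$ and a candidate $t\in[0,1]$, put $\mathbf v=(t\mathbf 1-\mathbf e_i)/\sqrt q$, where $\mathbf 1$ is the all-ones vector and $\mathbf e_i$ is the $i$-th basis vector. Then $\|\mathbf v\|_2\le1$, so $\mathbf o\pm\lambda\mathbf v$ are feasible, and
$$\phi(\mathbf o+\lambda\mathbf v)-\phi(\mathbf o-\lambda\mathbf v)=\frac{2\lambda S}{\sqrt q}\,(r_i-t).$$
This query compares $r_i$ with $t$ correctly whenever $|r_i-t|>\nu':=\sqrt q\,\epsilon_\Omega/(2\lambda S)$.

For each $i$, bisect $[0,1]$ down to length at most $\epsilon/\sqrt q$, and let $\hat r_i>0$ be the final midpoint. As in (5), $|\hat r_i-r_i|\le\epsilon/(2\sqrt q)+\nu'$. So $\mathbf x=-S\hat{\mathbf r}$ satisfies
$$\|\mathbf x-\mathbf a^*\|_2\le\tfrac12\big(\sqrt q\,\epsilon+q\epsilon_\Omega/\lambda\big).$$
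Output $\hat{\mathbf a}=-\hat{\mathbf r}/\|\hat{\mathbf r}\|_2=\mathbf x/\|\mathbf x\|_2$. Normalizing at most doubles the error, because $\|\hat{\mathbf a}-\mathbf x\|_2=\big|1-\|\mathbf x\|_2\big|\le\|\mathbf x-\mathbf a^*\|_2$. Finally, two unit vectors are at distance at most $2$, and $\min\{2,y\}\le\sqrt{2y}$ for $y\ge0$. ∎

## Appendix B: Monotonically Decreasing Case

Suppose we know only that $\mathbf m^*\ge0$ or $\mathbf m^*\le0$. Identity (1) still holds, now with $|s|\ge1$. Let $u$ be a median of $Z$. Then $\mathbb E[2h_u-1]=0$, so $L_u$ is constant and
$$\phi(h_u)-\phi(1-h_u)=s\,\mathbb E|Z-u|.$$
The derivation of (4) applies to every $u$, so this nonzero gap has magnitude at least $\epsilon_\Omega$. One query therefore reveals the sign of $s$. If it is negative, run Algorithm 1 with the answers reversed and negate its output. Theorem 1 then holds with one additional query.
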